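# Online Nonstochastic Control of Queueing Networks without a Known Stabilizing Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queueing networks whose arrivals, service rates and costs are chosen by an adversary. We ask whether the total cost, such as the total delay, can match that of the best policy in hindsight. The answer is yes as soon as some policy, unknown to the learner, keeps the backlog below $B$ under an extra load $\delta$. With $H=B/\delta$, we obtain regret $O(H^{3/2}\sqrt T)$ against stable static policies in any dimension, and $O(B\sqrt{HT\log N})$ against any $N$ feedback policies with backlog at most $B$, plus terms independent of $T$. Both rates are minimax optimal up to constant factors, and sublinear regret is impossible when $\delta=0$. Our method treats forgetting the past as an adversarial constraint and enforces it with one virtual queue.

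## 1 Introduction

Online nonstochastic control gives regret guarantees for dynamical systems without a statistical model of the environment [1]. Queueing networks are a natural target, since traffic and channel quality are often bursty and hard to model [4, 7]. By Little's law, their delay is measured by the backlog summed over time. The natural goal is therefore sublinear regret in cumulative backlog, together with operating costs such as energy.

The difficulty is that a queue need not forget. Work added by one poor decision stays until there is spare service, and an unstable policy may never provide any. Nonstochastic control usually excludes this through a given stabilizing controller [1, 18], a policy class whose members all contract [17], or leakage in the system [3]. Work on adversarial queues instead bounds the backlog itself [8, 16], or its gap to a comparator in the worst single round [12, 14]. Even a constant gap per round sums to linear regret. Cumulative queue-length regret has been studied for stochastic traffic [14, 20]. To our knowledge, whether it can be sublinear for adversarial traffic has remained open.

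We settle this question for systems
$$q_{t+1}=\phi_t(q_t,u_t)$$
that are convex, monotone and nonexpansive. This class includes parallel queues and multi-hop fluid networks with fixed routing.

Our starting point is the work of Liu, Yang and Ying [18] on constrained control of linear systems. They solve an online problem with memory and adversarial constraints. A virtual queue weights the constraint, a proximal term limits the movement that pays for memory, and a pessimistic shift creates slack. In their setting, short memory is supplied by a known stable controller. Here, *short memory is itself the adversarial constraint*.

We call the resulting methods queue-based online control algorithms (QOCA). Our contributions are as follows (see Table 1).

- **QOCA-Grad** uses only subgradients along its own trajectory. It has regret $O(H^{3/2}\sqrt T+H^2\delta^{-3})$ against every stable static policy. The regret is logarithmic in $T$ when the cost is strongly convex in the action.
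- **QOCA-Mix** has regret $O(B\sqrt{HT\log N}+BH\log^2N)$ against any $N$ feedback policies with backlog at most $B$. The comparator needs no spare capacity, provided some member of the class has it.
- **Lower bounds** match both $\sqrt T$ terms, already for two queues with the average queue length as the cost.

| Work | Dynamics | Stability requirement | Cumulative regret |
|---|---|---|---|
| [1, 18] | linear | stabilizer given | $\tilde O(\sqrt T)$ |
| [17] | smooth nonlinear | all policies contract | $O(\sqrt T)$, convex case |
| [8, 12, 14, 16] | adversarial queues | various | no sublinear bound on cumulative backlog |
| QOCA-Grad | queueing networks | comparator stable | $\Theta(H^{3/2}\sqrt T)$ |
| QOCA-Mix | queueing networks | one unknown policy stable | $\Theta(B\sqrt{HT\log N})$ |

*Table 1: Our results, for large $T$, and related work. The papers [8, 12, 14] use bandit feedback, which we do not treat.*

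### 1.1 Related work

**Online Nonstochastic Control.** The standard route is online optimization with memory [2, 13]. A stabilizer for a linear system can be learned [6], and mixing comparators suffice for linear dynamics on the simplex [10]. Asgari and Neely [3] prove a $\sqrt T\tau^{3/2}$ rate for storage that leaks with time constant $\tau$. Our systems need not leak. Propagating sensitivities along one trajectory comes from perturbation analysis [11] and is used in [17].

**Online Learning with Constraints.** Our virtual queue descends from [18, 22]. Weighting the constraint by the already updated queue follows [19]. Comparators that are feasible only over windows appear in [15]. In this literature the queue measures violation and is not part of the cost.

**Learning in Queues.** Our stability notion is the leaky-bucket condition [4, 7]. QOCA-Mix uses the Prod update [5]. Its closest predecessor is the work on online buffering in [9], where changing experts has a bounded cost. In a queue, one change can be paid for in every later round, so the learner must actively drain its effect.

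## 2 Online Nonstochastic Control of Queues

The state is $q_t\in\mathbb R^m_+$, with $q_1=0$. In round $t$ the learner picks $u_t$ from a convex set $\mathcal U$. It then pays $c_t(q_t,u_t)$, the state moves to $q_{t+1}=\phi_t(q_t,u_t)$, and $\phi_t,c_t$ are revealed. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm.

**Policies.** A policy $\pi$ is a deterministic rule that maps its current state and the previously revealed functions to $\mathcal U$. Run from the empty state, it produces its own trajectory $(q^\pi_t,u^\pi_t)$. A *static* policy always plays the same action.

**Regret.** The policy regret against $\pi$ is
$$\mathcal R(T,\pi)=\sum_{t=1}^Tc_t(q_t,u_t)-\sum_{t=1}^Tc_t(q^\pi_t,u^\pi_t).$$
Our upper bounds hold for every realized sequence of functions.

### 2.1 Preliminaries on Monotone Systems

**Assumption 1.** Let $f$ be $c_t$ or any coordinate of $\phi_t$. Then $f$ is jointly convex, is nondecreasing in $q$, and satisfies
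$$0\le f(0,u)\le1,\qquad f(q+s\mathbf 1,u)\le f(q,u)+s\quad\text{for all }s\ge0.$$

In particular, $0\le f(q,u)\le1+\|q\|_\infty$.

**Example 1 (parallel queues).** Take $\phi_{t,i}(q,u)=[q_i+A_{t,i}-R_{t,i}(u)]^+$, with arrivals $A_{t,i}\in[0,1]$ and concave service $R_{t,i}\ge0$.

**Example 2 (multi-hop networks).** Queue $j$ holds $L_j$ and sends $\min\{L_j,R_{t,j}(u)\}$, of which a fraction $P_{jl}$ joins queue $l$. The matrix $P$ is substochastic with spectral radius below one. Arrivals and service are as in Example 1.

Put $M=(I-P^\top)^{-1}$, $v=M\mathbf 1$ and $q_j=(ML)_j/v_j$. Since $ML-L=P^\top ML$,
$$v_j\,\phi_{t,j}(q,u)=\max\Big\{v_jq_j-R_{t,j}(u),\ \sum_lP_{lj}v_lq_l\Big\}+(MA_t)_j .$$
Assumption 1 holds because $M\ge0$ and $P^\top v\le v$. The average queue length equals $\frac1m\sum_j(1-\sum_lP_{jl})v_jq_j$. This is a convex combination of the coordinates of $q$, so it is an admissible cost. Adding $\delta\mathbf 1$ to $q$ adds $\delta$ to every queue.

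Fix $B\ge1$ and $\delta\in(0,1]$, both known to the learner, and let $H=B/\delta$.

**Definition 1 (Bounded and Stable Policies).** The *pessimistic run* of $\pi$ is
$$z_1^\pi=0,\qquad z^\pi_{t+1}=\phi_t(z^\pi_t+\delta\mathbf 1,v^\pi_t),$$
where $v^\pi_t$ is the action that $\pi$ takes on this run. The policy is *bounded* if $q^\pi_t\le B\mathbf 1$ for all $t\le T+1$. It is *stable* if $z^\pi_t\le B\mathbf 1$ for all $t\le T+1$.

In Example 1, a static policy $x$ is stable exactly when $\sum_{t\in I}(A_{t,i}-R_{t,i}(x))\le B-\delta|I|$ for every queue $i$ and interval $I$. Its busy periods then last at most $H$ rounds.

The next assumption is used only for static policies.

**Assumption 2.** The set $\mathcal U$ is a compact subset of the unit ball of $\mathbb R^d$, and each $f$ in Assumption 1 is 1-Lipschitz in $u$. The learner receives a subgradient $(\partial_qf,\partial_uf)$ at $(q_t,u_t)$ with $\partial_qf\ge0$, $\|\partial_qf\|_1\le1$ and $\|\partial_uf\|\le1$.

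## 3 Queue-Based Online Control Algorithms

Each algorithm keeps a model of how its decisions affect the state. A virtual queue $Q$ bounds the backlog that the model fails to explain, and the algorithm pushes harder toward stability as $Q$ grows.

### 3.1 QOCA with a Gradient Solver

Split time into blocks of $K=\lceil8H\rceil$ rounds. Let $\bar q_k$ be the state at the start of block $k$. The learner plays one action $x_k$ throughout the block.

At the start of the block, set $J=I$, $G=0$, $a=0$, $b=0$. After each round, update in this order:
$$a\leftarrow a+J^\top\partial_qc_t,\qquad b\leftarrow b+G^\top\partial_qc_t+\partial_uc_t,$$
$$J\leftarrow(\partial_q\phi_t)J,\qquad G\leftarrow(\partial_q\phi_t)G+\partial_u\phi_t .$$
Call the final values $a_k,b_k,J_k,G_k$. They linearize the block's cost and final state as functions of its initial state and action.

A stable static policy drains the backlog $8B\mathbf 1$ to at most $B\mathbf 1$ within any block. This is our adversarial constraint, and $\sigma_k$ below is its linearized value. Let $\kappa=12K/B$.

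> **QOCA-Grad.** Start with any $x_1\in\mathcal U$, $Q_1=0$ and $S_1=0\in\mathbb R^{m\times d}$. After block $k$:
>
> **Constraint.** Let $\sigma_k=\max_i\big[\bar q_{k+1}+J_k(8B\mathbf 1-\bar q_k)\big]_i-B$. Let $h_k$ be the row of $G_k$ at a maximizing index.
>
> **Virtual queue.** $Q_{k+1}=[Q_k+\sigma_k-B]^+$.
>
> **Decision.** With $g_k=S_k^\top a_k+b_k$,
> $$x_{k+1}=\arg\min_{x\in\mathcal U}\ \langle g_k+\kappa Q_{k+1}h_k,\,x\rangle+\tfrac{\alpha_k}2\|x-x_k\|^2 .$$
>
> **Memory.** Set $S_{k+1}=J_kS_k+G_k$ if $Q_{k+1}\le B$, and $S_{k+1}=0$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, let $x^*$ be any stable static policy. With $\alpha_k=\kappa^3K^2+5K^2\sqrt k$, QOCA-Grad satisfies*
$$\mathcal R(T,x^*)\le20K^{3/2}\sqrt T+3\kappa^3K^2=O\big(H^{3/2}\sqrt T+H^2\delta^{-3}\big).$$
*Suppose also that every $c_t(q,u)-\frac\mu2\|u\|^2$ is jointly convex for some $\mu>0$. Then the choice $\alpha_k=\kappa^3K^2+\mu Kk$ gives*
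$$\mathcal R(T,x^*)\le25K^3(1+\log T)/\mu+3\kappa^3K^2.$$

**Remark 1.** The algorithm needs one projection per block and does not use $T$. The bounds do not depend on $d$ or $m$. Policies that are linear in past observations, such as disturbance-action policies [1], become static after reparametrization, provided their actions lie in $\mathcal U$ and Assumption 2 holds for the parameters.

### 3.2 QOCA with a Mixture Solver

Let $\Pi$ be any class of $N\ge3$ policies, such as threshold, priority or MaxWeight rules. The learner simulates the ordinary and pessimistic runs of each one.

Following a changing mixture of policies creates excess backlog, and a good policy may leave no spare service to remove it. The learner therefore gives a fraction $\epsilon_t$ of the action to the pessimistic runs that are still below $B$.

> **QOCA-Mix.** Start with $w_1\equiv1$, $\mathcal A_1=\Pi$ and $Q_1=0$. In round $t$:
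>
> **Decision.** Let $W_t=\sum_\pi w_t(\pi)$ and $p_t=w_t/W_t$. Let $\nu_t$ be uniform on $\mathcal A_t$, and let $\epsilon_t=\min\{1,Q_t/(2B)\}$. Play
> $$u_t=(1-\epsilon_t)\,\mathbb E_{p_t}u_t^\pi+\epsilon_t\,\mathbb E_{\nu_t}v_t^\pi .$$
>
> **Weights.** Let $\ell_t(\pi)=c_t(q^\pi_t,u^\pi_t)$. Set $w_{t+1}(\pi)=w_t(\pi)(1-\eta\ell_t(\pi))$ if $q^\pi_{t+1}\le B\mathbf 1$, and $w_{t+1}(\pi)=0$ otherwise. Set $\mathcal A_{t+1}=\{\pi\in\mathcal A_t:z^\pi_{t+1}\le B\mathbf 1\}$.
>
> **Virtual queue.** Let $r_t=1-W_{t+1}/W_t$ and $r_t'=1-|\mathcal A_{t+1}|/|\mathcal A_t|$. Set
> $$e_t=2B(1-\epsilon_t)r_t+3Br'_t,\qquad Q_{t+1}=Q_t-\delta\epsilon_t/2+2e_t .$$

**Theorem 2.** *Under Assumption 1, suppose $\Pi$ contains a stable policy, and let $\pi^*\in\Pi$ be any bounded policy. With*
$$\eta=\min\Big\{\frac1{100BH},\ \frac1{10B}\sqrt{\frac{\log N}{HT}}\Big\},$$
*QOCA-Mix satisfies*
$$\mathcal R(T,\pi^*)\le40B\sqrt{HT\log N}+500BH\log^2N,\qquad\max_t\|q_t\|_\infty\le B(7+6\log N).$$

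**Remark 2.** Under Assumption 2, apply Theorem 2 to a $T^{-2}$-net of $\mathcal U$, with $2B$ in place of $B$. Moving a static policy to the net changes its states by at most $1/T$ and its total cost by at most 2. If some static policy is stable, this gives regret
$$O\big(B\sqrt{HTd\log T}+BHd^2\log^2T\big)$$
against all bounded static policies. This method is not computationally efficient.

### 3.3 Lower Bounds

**Theorem 3.** *(i) Let $\delta\le1/2$, $H\ge4$, $T\ge Hd$, and $\{\pm\delta\}^d\subseteq\mathcal U\subseteq[-1,1]^d$. For every algorithm, possibly randomized, there is a fixed instance with two parallel queues, whose cost is the average queue length, with the following properties. All static policies in $\{\pm\delta\}^d$ are stable and bounded, and the expected regret against the best of them is at least*
$$B\sqrt{HdT}/320 .$$

*(ii) For every algorithm there is a single-queue instance in which a static policy has zero backlog, but the expected regret is at least $(T-1)/2$.*

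**Remark 3.** Part (i) shows that both theorems are optimal up to constant factors.

- Taking $d=\lfloor\delta^{-2}\rfloor$ and the unit ball gives $H^{3/2}\sqrt T/500$. This matches Theorem 1 for $T\ge H\delta^{-6}$.
- Taking $d=\lfloor\log_2N\rfloor$ and the cube matches Theorem 2 for $T\ge H\log^3N$.

With Remark 2, the minimax regret against stable static policies on the $d$-dimensional unit ball is $B\sqrt{HT\min\{d,\delta^{-2}\}}$ for large $T$, up to a factor $O(\sqrt{\log T})$. Part (ii) shows that some slack is necessary.

### 3.4 A Roadmap to the Proofs

**Regret decomposition.** We bound the real cost by the cost in the learner's model, plus the movement of its decisions, plus a multiple of $\sum Q$.

**Virtual queue.** We then pay for $\sum Q$. In QOCA-Grad, the comparator's slack produces a negative term that cancels it. In QOCA-Mix, it is proportional to the weight removed from the policies.

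Section 4 derives the upper bounds from six lemmas, which are proved in Appendices A and B. Appendix C proves Theorem 3.

## 4 Analysis via Constraints on the Memory

### 4.1 Analysis of QOCA-Grad

Fix a stable $x^*$ and let $n=\lfloor T/K\rfloor$. Take $\mu=0$ in the merely convex case. For a full block $k$, let $F_k(q,x)$ and $C_k(q,x)$ be the final state and total cost when the block starts from $q$ and $x$ is played throughout.

**Lemma 1.** *For all $q\ge0$ and $x\in\mathcal U$,*
$$F_k(q,x)\ge\bar q_{k+1}+J_k(q-\bar q_k)+G_k(x-x_k),$$
$$C_k(q,x)\ge C_k(\bar q_k,x_k)+\langle a_k,q-\bar q_k\rangle+\langle b_k,x-x_k\rangle+\tfrac{\mu K}2\|x-x_k\|^2 .$$
*Moreover $J_k\ge0$, $J_k\mathbf 1\le\mathbf 1$, $a_k\ge0$, $\|a_k\|_1\le K$ and $\|b_k\|\le K^2$. The rows of $G_k$ have norm at most $K$.*

The next lemma is the central step. One scalar bounds both the backlog and the memory of the real system.

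**Lemma 2.** *We have $\sigma_k\le\langle h_k,x_k-x^*\rangle\le2K$ and*
$$\bar q_{k+1}+6B\,J_k\mathbf 1\le(2B+Q_{k+1})\mathbf 1 .$$

If $Q_{k+1}\le B$, the linearized block therefore contracts by a factor $1/2$. Otherwise the whole backlog is at most $3Q_{k+1}$ and can be charged to the virtual queue.

**Lemma 3.** *We have $\|g_k\|\le3K^2$. The regret over the first $n$ blocks is at most*
$$\sum_{k=1}^n\Big(\langle g_k,x_k-x^*\rangle-\tfrac{\mu K}2\|x_k-x^*\|^2+4K^2\|x_{k+1}-x_k\|+6KQ_{k+1}\Big).$$

Write $\Gamma_k=\frac{\alpha_k}2\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\big)$.

**Lemma 4.** *For nondecreasing $\alpha_k\ge\kappa^3K^2$ and every $k\le n$,*
$$\langle g_k,x_k-x^*\rangle+\tfrac\kappa2(Q_{k+1}^2-Q_k^2)+12KQ_{k+1}\le\Gamma_k+\frac{9K^4+\kappa^2K^2Q_{k+1}^2}{\alpha_k},\tag{1}$$
*and $Q_{k+1}\le\bar Q_k:=3\alpha_k/(\kappa^2K)$.*

**Proof of Theorem 1.** The decision step is a projected gradient step, so $\|x_{k+1}-x_k\|\le(3K^2+\kappa KQ_{k+1})/\alpha_k$. By the AM–GM inequality,
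$$4K^2\|x_{k+1}-x_k\|\le\frac{16K^4+\kappa^2K^2Q_{k+1}^2}{\alpha_k}.$$
Insert this and (1) into Lemma 3. Apart from the telescoping term, the terms containing $Q_{k+1}$ are
$$2\kappa^2K^2Q_{k+1}^2/\alpha_k-6KQ_{k+1}.$$
This is nonpositive because $Q_{k+1}\le\bar Q_k$. The telescoping term contributes $-\frac\kappa2Q_{n+1}^2$.

Fewer than $K$ rounds remain after block $n$. By Assumption 1 and Lemma 2, they cost the learner at most
$$K(K+2B+Q_{n+1})\le2K^2+\tfrac\kappa2Q_{n+1}^2,$$
and the comparator's cost is nonnegative. Hence
$$\mathcal R(T,x^*)\le\sum_{k=1}^n\Big(\Gamma_k-\tfrac{\mu K}2\|x_k-x^*\|^2\Big)+\sum_{k=1}^n\frac{25K^4}{\alpha_k}+2K^2 .$$

For the first choice of $\alpha_k$, the two sums are at most $2\alpha_n$ and $10K^2\sqrt n$. For the second choice, they are at most $2\kappa^3K^2$ and $25K^3(1+\log T)/\mu$. Finally, $K\le9H$ and $96\le\kappa\le108/\delta$. ∎

### 4.2 Analysis of QOCA-Mix

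Let $\hat q_t=\mathbb E_{p_t}q^\pi_t$ and $\hat z_t=\mathbb E_{\nu_t}z^\pi_t$. Both lie in $[0,B]^m$. They are well defined because $\pi^*$ keeps positive weight and a stable policy never leaves $\mathcal A_t$.

**Lemma 5.** *For all $t$, we have $Q_t\ge0$ and*
$$q_t\le(1-\epsilon_t)\hat q_t+\epsilon_t\hat z_t+Q_t\mathbf 1.$$

**Lemma 6.** *We have $Q_t\le6B(1+\log N)$ and*
$$\sum_{t=1}^TQ_t\le48BH\sum_{t=1}^Tr_t+144BH\log^2N.$$

**Proof of Theorem 2.** The bound on $\|q_t\|_\infty$ follows directly from the two lemmas. By Lemma 5 and Assumption 1,
$$c_t(q_t,u_t)\le\mathbb E_{p_t}\ell_t+2B\epsilon_t+Q_t\le r_t/\eta+2Q_t .$$
The last step uses $w_{t+1}\le w_t(1-\eta\ell_t)$ and $2B\epsilon_t\le Q_t$.

Let $L^*=\sum_t\ell_t(\pi^*)\le2BT$. Since $\eta\ell_t(\pi^*)\le2\eta B\le1/2$, and $-\log(1-y)\le y+y^2$ on $[0,1/2]$,
$$\sum_tr_t\le\log\frac{W_1}{W_{T+1}}\le\log N+\eta(1+2\eta B)L^* .$$
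By Lemma 6 and $\eta BH\le1/100$,
$$\begin{aligned}\sum_tc_t(q_t,u_t)&\le(1/\eta+96BH)\big(\log N+\eta(1+2\eta B)L^*\big)+288BH\log^2N\\&\le(1+100\eta BH)L^*+\frac{2\log N}\eta+288BH\log^2N .\end{aligned}$$
Our choice of $\eta$ gives
$$100\eta BHL^*\le20B\sqrt{HT\log N},\qquad\frac{2\log N}{\eta}\le20B\sqrt{HT\log N}+200BH\log N.$$
Adding these terms and using $\log N\ge1$ proves the regret bound. ∎

## 5 Conclusions

Queueing networks with adversarial traffic admit $\sqrt T$ policy regret without a known stabilizing policy, and we determined the optimal dependence on burstiness and slack. Our results require convex action sets, so that a slot can be shared between actions, and full or first-order feedback. We leave open bandit feedback, adaptive routing, comparators with unbounded backlog, and the optimal form of the terms independent of $T$.

## References

1. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
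2. O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
3. K. Asgari, M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.
4. A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, D. Williamson. Adversarial queuing theory. J. ACM, 2001.
5. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
6. X. Chen, E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.
7. R. L. Cruz. A calculus for network delay, Part I. IEEE Trans. Information Theory, 1991.
8. Y. Dai, L. Huang. Adversarial network optimization under bandit feedback: maximizing utility in non-stationary multi-hop networks. arXiv preprint, 2024.
9. S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
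10. N. Golowich, E. Hazan, Z. Lu, D. Rohatgi, Y. J. Sun. Online control in population dynamics. NeurIPS, 2024.
11. Y.-C. Ho, X.-R. Cao. *Perturbation Analysis of Discrete Event Dynamic Systems.* Kluwer, 1991.
12. G. Krishnakumar, A. Sinha. Minimizing queue length regret for arbitrarily varying channels. arXiv preprint, 2025.
13. R. Kumar, S. Dean, R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
14. J. Lee, C. Kim. A parameter-free best-of-both-worlds policy for queueing bandits. arXiv:2611.02431, 2026.
15. N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. ICML, 2019.
16. Q. Liang, E. Modiano. Network utility maximization in adversarial environments. arXiv:1712.08672, 2017.
17. Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, A. Wierman. Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. NeurIPS, 2023.
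18. X. Liu, Z. Yang, L. Ying. Online nonstochastic control with adversarial and static constraints. arXiv:2302.02426, 2023.
19. A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
20. T. Stahlbuhk, B. Shrader, E. Modiano. Learning algorithms for minimizing queue length regret. arXiv:2005.05206, 2020.
21. S. J. Szarek. On the best constants in the Khinchin inequality. Studia Mathematica, 1976.
22. H. Yu, M. J. Neely, X. Wei. Online convex optimization with stochastic constraints. NeurIPS, 2017.

## Appendix A. Proofs for QOCA-Grad

### A.1 Proof of Lemma 1

Let $\tilde q_t$ be the trajectory in block $k$ that starts from $q$ and uses $x$. The subgradient inequality gives
$$\tilde q_{t+1}-q_{t+1}\ge(\partial_q\phi_t)(\tilde q_t-q_t)+(\partial_u\phi_t)(x-x_k).$$
Since $\partial_q\phi_t\ge0$, induction gives
$$\tilde q_t-q_t\ge J(q-\bar q_k)+G(x-x_k),$$
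where $J,G$ are the running values before round $t$. At the end of the block, this is the first inequality.

For the second inequality, use
$$c_t(\tilde q_t,x)\ge c_t(q_t,x_k)+\langle\partial_qc_t,\tilde q_t-q_t\rangle+\langle\partial_uc_t,x-x_k\rangle+\tfrac\mu2\|x-x_k\|^2 .$$
Because $\partial_qc_t\ge0$, we may substitute the lower bound on $\tilde q_t-q_t$. Summing over the block gives the claim.

Each $\partial_q\phi_t$ is substochastic, so $J$ stays substochastic. After $j$ rounds, the rows of $G$ have norm at most $j$. Thus $\|a_k\|_1\le K$ and $\|b_k\|\le\sum_{j=0}^{K-1}(j+1)\le K^2$. ∎

### A.2 Proof of Lemma 2

Suppose block $k$ begins in round $s$. Run $x^*$ from $\tilde q_s=8B\mathbf 1$, and let $z_t$ be the pessimistic run of $x^*$. We claim that
$$\tilde q_{s+j}\le z_{s+j}+\delta(K-j)\mathbf 1\qquad(0\le j\le K).$$
This holds for $j=0$ because $\delta K\ge8B$. If it holds for some $j<K$, then Assumption 1 gives
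$$\tilde q_{s+j+1}\le\phi_{s+j}(z_{s+j}+\delta\mathbf 1,x^*)+\delta(K-j-1)\mathbf 1,$$
which is the claim for $j+1$.

Taking $j=K$ gives $F_k(8B\mathbf 1,x^*)\le B\mathbf 1$. Now apply Lemma 1 at $(8B\mathbf 1,x^*)$, in the coordinate that defines $\sigma_k$. This gives $\sigma_k\le\langle h_k,x_k-x^*\rangle\le2K$.

For the second claim, assume $\bar q_k\le(2B+Q_k)\mathbf 1$, which is true for $k=1$. By the definition of $\sigma_k$,
$$\bar q_{k+1}\le(B+\sigma_k)\mathbf 1+J_k(\bar q_k-8B\mathbf 1)\le(B+\sigma_k+Q_k)\mathbf 1-6BJ_k\mathbf 1 .$$
Since $Q_k+\sigma_k\le Q_{k+1}+B$, the claim follows. It also gives $\bar q_{k+1}\le(2B+Q_{k+1})\mathbf 1$, which continues the induction. ∎

### A.3 Proof of Lemma 3

Call block $k$ *calm* if $Q_{k+1}\le B$. By Lemma 2, a calm block has $J_k\mathbf 1\le\frac12\mathbf 1$, and any other block has $\bar q_{k+1}\le3Q_{k+1}\mathbf 1$.

By induction, the rows of $S_k$ have norm at most $2K$. Therefore $\|g_k\|\le2K^2+K^2$.

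Let $\bar q_k^*\ge0$ be the state of $x^*$ at the start of block $k$. Define
$$\xi_1=0,\qquad\xi_{k+1}=\xi_k/2+2K\|x_{k+1}-x_k\|+3Q_{k+1}.$$
We claim that
$$\bar q_k-\bar q_k^*\le S_k(x_k-x^*)+\xi_k\mathbf 1.\tag{2}$$
This holds for $k=1$. Assume it holds for $k$.

If block $k$ is not calm, then $S_{k+1}=0$ and $\bar q_{k+1}-\bar q^*_{k+1}\le3Q_{k+1}\mathbf 1$. So (2) holds for $k+1$.

If block $k$ is calm, Lemma 1 gives
$$\bar q_{k+1}-\bar q^*_{k+1}\le J_k(\bar q_k-\bar q_k^*)+G_k(x_k-x^*)\le S_{k+1}(x_k-x^*)+\tfrac{\xi_k}2\mathbf 1 .$$
Replacing $x_k$ by $x_{k+1}$ changes each coordinate by at most $2K\|x_{k+1}-x_k\|$. So (2) again holds for $k+1$.

By Lemma 1 and (2), the regret in block $k$ is at most
$$\langle g_k,x_k-x^*\rangle-\tfrac{\mu K}2\|x_k-x^*\|^2+K\xi_k.$$
The recursion for $\xi_k$ gives $\sum_{k\le n}\xi_k\le\sum_{k\le n}\big(4K\|x_{k+1}-x_k\|+6Q_{k+1}\big)$, which completes the proof. ∎

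### A.4 Proof of Lemma 4

Put $y_k=g_k+\kappa Q_{k+1}h_k$. Nonexpansiveness of the projection gives
$$\langle y_k,x_k-x^*\rangle\le\Gamma_k+\frac{\|y_k\|^2}{2\alpha_k}\le\Gamma_k+\frac{9K^4+\kappa^2K^2Q_{k+1}^2}{\alpha_k}.$$
The queue update implies $Q_{k+1}(\sigma_k-B)\ge\frac12(Q_{k+1}^2-Q_k^2)$. Indeed, if $Q_{k+1}=0$ the right side is nonpositive, and otherwise $\sigma_k-B=Q_{k+1}-Q_k$. Combining this with $\langle h_k,x_k-x^*\rangle\ge\sigma_k$ and $\kappa B=12K$ gives (1).

We prove $Q_{k+1}\le\bar Q_k$ by induction on $k$. The sequence $\bar Q_k$ is nondecreasing and at least $3\kappa K\ge2K$. Assume the bound for all $j<k$. Since $\sigma_k\le2K$, we have $Q_{j+1}\le2\bar Q_j$ for all $j\le k$. For these $j$,
$$\frac{\kappa^2K^2Q_{j+1}^2}{\alpha_j}\le6KQ_{j+1},\qquad\frac{9K^4}{\alpha_j}\le6K^2,\qquad|\langle g_j,x_j-x^*\rangle|\le6K^2 .$$
So (1) yields
$$\tfrac\kappa2(Q_{j+1}^2-Q_j^2)\le\Gamma_j+12K^2-6KQ_{j+1}.\tag{3}$$

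If $Q_{k+1}<2K$, we are done. Otherwise let $s\le k$ be the last index with $Q_s<2K$. For $s\le j\le k$, the right side of (3) is at most $\Gamma_j$. Since $\alpha_j$ is nondecreasing and $\mathcal U$ has diameter at most 2, we have $\sum_{j=s}^k\Gamma_j\le2\alpha_k$. Therefore
$$Q_{k+1}^2\le4K^2+\frac{4\alpha_k}\kappa\le\frac{8\alpha_k^2}{\kappa^4K^2}\le\bar Q_k^2 .$$
The middle step uses $\alpha_k\ge\kappa^3K^2$ and $\kappa\ge1$. ∎

## Appendix B. Proofs for QOCA-Mix

### B.1 Proof of Lemma 5

Both claims hold for $t=1$. Assume they hold for $t$. Then $\delta\epsilon_t\le Q_t$, so $Q_{t+1}\ge0$.

A policy in the support of $p_t$ has $q^\pi_{t+1}\le2B\mathbf 1$, and a policy in $\mathcal A_t$ has $z^\pi_{t+1}\le3B\mathbf 1$. Also, $p_t$ equals $(1-r_t)p_{t+1}$ plus a nonnegative measure of mass $r_t$. The same holds for $\nu_t$ with $r'_t$. Hence
$$\mathbb E_{p_t}q^\pi_{t+1}\le\hat q_{t+1}+2Br_t\mathbf 1,\qquad\mathbb E_{\nu_t}z^\pi_{t+1}\le\hat z_{t+1}+3Br'_t\mathbf 1 .$$

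Write the induction hypothesis as
$$q_t\le(1-\epsilon_t)\hat q_t+\epsilon_t(\hat z_t+\delta\mathbf 1)+(Q_t-\delta\epsilon_t)\mathbf 1 .$$
Monotonicity, nonexpansiveness and joint convexity of $\phi_t$ give
$$\begin{aligned}q_{t+1}&\le(1-\epsilon_t)\mathbb E_{p_t}q^\pi_{t+1}+\epsilon_t\mathbb E_{\nu_t}z^\pi_{t+1}+(Q_t-\delta\epsilon_t)\mathbf 1\\&\le(1-\epsilon_t)\hat q_{t+1}+\epsilon_t\hat z_{t+1}+(Q_t-\delta\epsilon_t+e_t)\mathbf 1 .\end{aligned}$$

Replacing $\epsilon_t$ by $\epsilon_{t+1}$ in the first two terms changes each coordinate by at most
$$B|\epsilon_{t+1}-\epsilon_t|\le\tfrac12|Q_{t+1}-Q_t|\le\delta\epsilon_t/4+e_t .$$
The resulting coefficient of $\mathbf 1$ is at most $Q_t-\frac34\delta\epsilon_t+2e_t\le Q_{t+1}$. ∎

### B.2 Proof of Lemma 6

First, $\sum_tr'_t\le\sum_t\log(|\mathcal A_t|/|\mathcal A_{t+1}|)\le\log N$. Summing the queue update and using $Q_{T+1}\ge0$ gives
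$$\sum_t\epsilon_t\le\frac4\delta\sum_te_t\le8H\sum_tr_t+12H\log N .\tag{4}$$

Let $Y_t=[Q_t-6B]^+$, so that $Q_t\le6B\epsilon_t+Y_t$. There are two cases.

- If $Q_t\ge2B$, then $\epsilon_t=1$ and $Q_{t+1}=Q_t-\delta/2+6Br_t'$.
- If $Q_t<2B$, then $Q_{t+1}\le6B+6Br'_t$.

In both cases,
$$Y_{t+1}\le Y_t-\min\{Y_t,\delta/2\}+6Br'_t .$$

Put $\Lambda=6B\log N$. Summing the last inequality shows that $Y_t\le\Lambda$ and $\sum_t\min\{Y_t,\delta/2\}\le\Lambda$. The first of these gives the bound on $Q_t$. It also gives $Y_t\le(2\Lambda/\delta)\min\{Y_t,\delta/2\}$, so
$$\sum_tY_t\le2\Lambda^2/\delta=72BH\log^2N.$$
Add $6B$ times (4) and use $\log N\ge1$. ∎

## Appendix C. Proof of Theorem 3

**Part (i).** Let $\tau=\lfloor H/4\rfloor\ge H/8$. An epoch has $2\tau+1$ rounds. Assign
$$n=\Big\lfloor\frac T{3\tau d}\Big\rfloor\ge\frac T{6\tau d}$$
epochs to each coordinate $j\in[d]$, and draw an independent uniform sign $\omega_e$ for each epoch $e$. An epoch assigned to $j$ has three phases.

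1. For $\tau$ rounds, each queue receives $\frac12+\delta$. The two queues get service $\frac12(1-u_j)$ and $\frac12(1+u_j)$, so their net inputs are $\delta+u_j/2$ and $\delta-u_j/2$.
2. For $\tau$ rounds there are no arrivals. One queue gets no service, namely the first if $\omega_e=1$ and the second otherwise. The other queue gets enough service to empty it.
3. In the last round both queues are emptied.

Rounds after the last epoch keep both queues empty.

For $x\in\{\pm\delta\}^d$, the pessimistic run grows by at most $2.5\delta$ per round in phase 1 and by at most $\delta$ per round in phase 2. It therefore stays below $3.5\delta\tau\le B$. So $x$ is stable, and by monotonicity it is also bounded.

*The learner's cost.* After $s$ rounds of phase 1, the learner's average queue length is at least $\delta s$, whatever it plays. Its state at the end of phase 1 is independent of $\omega_e$, so the unserved queue has expected content at least $\delta\tau$. This queue alone determines the cost in the last $\tau$ rounds of the epoch. The learner's expected cost in the epoch is thus at least
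$$C_0=\sum_{s=0}^\tau\delta s+\frac{\delta\tau^2}2 .$$

*The comparator's cost.* For $x\in\{\pm\delta\}^d$, both net inputs in phase 1 are positive. The cost of $x$ in the epoch is therefore exactly $C_0+\tau^2\omega_ex_j/4$. Choose the sign of $x_j$ opposite to the sum of the $n$ signs assigned to $j$.

Khinchin's inequality [21] states that a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$. The expected regret is therefore at least
$$\frac{\delta\tau^2}4\,d\sqrt{\frac n2}\ \ge\ \frac{\delta\tau^{3/2}\sqrt{dT}}{4\sqrt{12}}\ \ge\ \frac{B\sqrt{HdT}}{320}.$$
Some fixed choice of signs attains at least this average.

**Part (ii).** Let $\mathcal U=[-1,1]$ and $c_t(q,u)=q$, and draw a uniform sign $\omega$. The net input is $(1+\omega u)/2$ in round 1 and zero afterwards. The static policy $-\omega$ has zero backlog throughout. The learner has expected backlog $1/2$ in each of the rounds $2,\dots,T$. For one of the two signs, its expected regret is at least $(T-1)/2$. ∎
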